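# Single-Letterization of STIC Rate-Cost Tradeoffs via a One-Step Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a static time-invariant control (STIC) system, each state is generated from the preceding action by a fixed kernel. For finite alphabets, Atay, Chandrasekaran, and Kostina expressed the rate-cost function of such a system, a limit of directed-information minimizations, as a single-letter convex program. Their proof passes through four reformulations and a symmetry reduction. We give a short direct proof. We append to any policy one action drawn independently of the past, so that the time-averaged distribution becomes exactly stationary. The chain rule then bounds the horizon-$n$ optimum on both sides by the single-letter function, with the cost level shifted by $O(1/n)$. The formula follows at every cost level other than the minimum stationary cost. At that level it holds if and only if the rate-cost function is defined and right-continuous there. The earlier proof invokes this property, and we show by example that it can fail. If the initial distribution is also optimized, the formula holds at every level.

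## I. Introduction

In many sequential decision problems, the latest action is the only part of the past that affects the next state. If the rule linking the two is the same at all times, the states $X_t$ and actions $U_t$ obey

$$
P_{X_{t+1}\mid X_{[t]},U_{[t]}}(\,\cdot\mid x_{[t]},u_{[t]})=Q(\,\cdot\mid u_t),\qquad t\ge1, \tag{1}
$$

for a fixed kernel $Q$. Following [1], we call such a system *static time-invariant control* (STIC).

A controller that learns the state over a rate-limited link must trade communication against control cost. The benchmark for this tradeoff is the *rate-cost function*, the least directed information per stage that is compatible with a given average cost [2]. It is defined through optimization problems that grow exponentially with the horizon. The main theorem of Atay, Chandrasekaran, and Kostina [1] replaces these, for finite-alphabet STIC systems, by one program in three random variables. This paper gives a simpler proof of that theorem and identifies the one cost level at which it needs a hypothesis.

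*Notation:* We write $X_{[t]}=(X_1,\dots,X_t)$, with $X_{[0]}$ empty, and $A\perp B\mid C$ for conditional independence. Information is in bits. A minimum over the empty set is $+\infty$.

### A. Formal problem setup

Let $\mathcal X$ and $\mathcal U$ be finite state and action alphabets, let $c\colon\mathcal X\times\mathcal U\to[0,\infty)$ be the cost, and put $c_{\max}=\max c$. The first state has a fixed distribution $P_1$. A *policy* of horizon $n$ is a family of kernels $\{P_{U_t\mid X_{[t]},U_{[t-1]}}\}_{t=1}^n$. With $P_1$ and (1), it determines the joint distribution of the states and actions, and hence the directed information [3]

$$
I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}). \tag{2}
$$

For real $D$, define

$$
F_n(D)=\min\Big\{\tfrac1n I(X_{[n]}\to U_{[n]})\;:\;\tfrac1n\sum_{t=1}^n\mathbb E[c(X_t,U_t)]\le D\Big\}, \tag{3}
$$

where the minimum is over policies. The rate-cost function is $F(D)=\lim_{n\to\infty}F_n(D)$, wherever this limit exists in $[0,\infty]$.

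Call a triple $(U',X,U)$ with values in $\mathcal U\times\mathcal X\times\mathcal U$ *stationary* if $P_{X\mid U'}=Q$ and $P_U=P_{U'}$. The single-letter program is

$$
G(D)=\min\big\{I(X;U\mid U')\;:\;(U',X,U)\text{ is stationary},\ \mathbb E[c(X,U)]\le D\big\}. \tag{4}
$$

The condition $P_{X\mid U'}=Q$ means $P_{U',X}(u',x)=P_{U'}(u')Q(x\mid u')$, so the stationary distributions form a polytope. It is nonempty, since $U=U'$ may be constant. Let $D_{\min}$ be the least expected cost on this polytope. Then $G$ is nonincreasing, and it is finite exactly on $[D_{\min},\infty)$. Both (3) and (4) minimize a continuous function on a compact set, so their minima are attained when finite.

### B. Contributions

**Theorem 1.** *Consider a STIC system with finite alphabets, any kernel $Q$, and any initial distribution $P_1$. For all $n\ge1$ and all real $D$,*

$$
G\Big(D+\frac{c_{\max}}n\Big)\;\le\;F_n(D)\;\le\;G\Big(D-\frac{c_{\max}}n\Big). \tag{5}
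$$

*Moreover:*

*(a) For every $D\ne D_{\min}$, the limit $F(D)$ exists and*

$$
F(D)=G(D). \tag{6}
$$

*(b) At $D=D_{\min}$, identity (6) holds if and only if $F$ is defined and right-continuous there.*

*(c) If $P_1$ is also an optimization variable in (3), the limit exists and (6) holds for every $D$.*

Identity (6) is [1, Thm. 1]. It is stated there without a restriction on $D$, but the argument uses right-continuity of $F$ at $D$ without proving it (see the proof of [1, Prop. 2]). Parts (a) and (b) establish (6) in every case in which it is true. Section IV shows that it can be false at $D_{\min}$, so the condition in (b) cannot be dropped.

Our method is a *reset*: an action drawn from a chosen distribution, independently of everything before it. A reset contributes no directed information and costs at most $c_{\max}$. By (1), it also erases the system's memory. A reset after the last stage gives the lower bound in (5), and a reset at the first stage gives the upper bound.

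### C. Related work

*Symmetry reduction:* The only earlier proof of (6) that we know is the one in [1]. It first restricts the policies to be Markov, then frees the initial distribution, changes variables to joint distributions, and passes to a cyclically invariant program. Symmetry reduction is applied to this last program. Our proof uses none of these intermediate problems and no convexity theorem for directed information.

*Time averaging:* Averaging the per-stage distributions is an established converse technique. It is used for the feedback capacity of NOST channels in [4] and [5, Prop. II.6], and for STIC systems in the proof of [1, Prop. 4]. The averages there are only approximately stationary, which calls for relaxed constraints and a limiting argument. The appended reset makes the average exactly stationary and removes that step. This is the new ingredient of our proof. The random time index and the mixing proof of convexity are textbook devices [6].

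*Resets and cycles:* The initial reset comes from the proof of [1, Prop. 2], where it is used to change the initial distribution. The idea of closing time into a cycle appears in [1, Prop. 4], where the optimization problem is modified. Here we extend the process itself. Similarly, in the method of types, strings are read cyclically to balance their transition counts [7].

*Markov policies:* Our upper bound uses a known estimate on the directed information of a Markov policy; see [8, Props. 1 and 2]. We include its one-line proof.

Section II states the three steps of the argument, and Section III proves them and the theorem. Section IV gives the example at $D_{\min}$.

## II. Main Steps in the Proof of Theorem 1

We use one elementary inequality twice. If $X\perp W\mid U'$, then $I(X;W\mid U')=0$, and the chain rule gives

$$
I(X;U\mid U')\;\le\;I(X;U,W\mid U')\;=\;I(X;U\mid U',W). \tag{7}
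$$

The first step turns a policy into a stationary triple.

**Proposition 1 (Final reset).** *For all $n$ and $D$, we have $G(D+c_{\max}/n)\le F_n(D)$.*

*Proof sketch.* At time $n+1$, reset to the distribution of $U_1$, and then observe the process at a uniformly random time. Inequality (7) removes the time index and the action history together. See Section III-B.

The second step turns a stationary triple into a policy.

**Proposition 2 (Initial reset).** *For all $n$ and $D$, we have $F_n(D)\le G(D-c_{\max}/n)$.*

*Proof sketch.* At time $1$, reset to $P_{U'}$, and afterwards use the kernel $P_{U\mid X,U'}$. See Section III-C.

The third step lets the shift in the cost level vanish.

**Proposition 3 (Continuity).** *The function $G\colon\mathbb R\to[0,\infty]$ is convex, continuous at every $D\neq D_{\min}$, and right-continuous at $D_{\min}$.*

*Proof sketch.* Convexity is (7) with a coin toss as $W$. The endpoint is handled by compactness. See Section III-D.

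## III. Proofs of Theorem 1 and the Propositions

### A. Proof of Theorem 1

Propositions 1 and 2 are the two halves of (5). For $D\ne D_{\min}$, both outer terms of (5) tend to $G(D)$ by Proposition 3. This proves (a).

By (a) and Proposition 3, $F(D)\to G(D_{\min})$ as $D\downarrow D_{\min}$. This proves (b).

For (c), the bounds (5) hold for every $P_1$, so they survive minimization over $P_1$. Only $D=D_{\min}$ remains, and there the lower bound tends to $G(D)$ by Proposition 3. For the upper bound, take a minimizer of (4) and use the policy of Section III-C, started instead from $(X_1,U_1)\sim P_{X,U}$. Since $U_1\sim P_U=P_{U'}$, the analysis of the stages $t\ge2$ is unchanged. Every stage now has expected cost at most $D$, and the first term of (2) is at most $\log|\mathcal X|$. The optimum is therefore at most $G(D)+\frac1n\log|\mathcal X|$. ∎

### B. Proof of Proposition 1

Take any policy that is feasible in (3); if there is none, the claim is trivial. Run the system for one more stage: generate $X_{n+1}$ by (1), and draw $U_{n+1}\sim P_{U_1}$ independently of $(X_{[n+1]},U_{[n]})$. Let $T$ be uniform on $\{2,\dots,n+1\}$ and independent of the process. Set

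$$
(U',X,U)=(U_{T-1},X_T,U_T),\qquad W=(T,U_{[T-1]}).
$$

*Stationarity.* The variable $U'$ is a function of $W$. By (1), the distribution of $X$ given $W$ is $Q(\cdot\mid U')$. Hence $P_{X\mid U'}=Q$ and $X\perp W\mid U'$. Since $P_{U_{n+1}}=P_{U_1}$,

$$
P_U=\frac1n\sum_{t=2}^{n+1}P_{U_t}=\frac1n\sum_{t=1}^{n}P_{U_t}=P_{U'}.
$$

*Cost.* Since $0\le c\le c_{\max}$,

$$
\mathbb E[c(X,U)]=\frac1n\sum_{t=2}^{n+1}\mathbb E[c(X_t,U_t)]\le D+\frac{c_{\max}}n.
$$

*Information.* The triple is thus feasible for $G(D+c_{\max}/n)$, and (7) gives

$$
G\Big(D+\frac{c_{\max}}n\Big)\le I(X;U\mid U')\le I(X;U\mid W)=\frac1n\sum_{t=2}^{n+1}I(X_t;U_t\mid U_{[t-1]}).
$$

The term $t=n+1$ is zero because $U_{n+1}$ is a reset. Every other term is at most the corresponding term of (2). So the right side is at most $\frac1nI(X_{[n]}\to U_{[n]})$, and minimizing over policies proves the claim. ∎

### C. Proof of Proposition 2

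Take any stationary triple with $\mathbb E[c(X,U)]\le D-c_{\max}/n$; if there is none, the claim is trivial. Draw $U_1\sim P_{U'}$ independently of $X_1$. For $t\ge2$, draw $U_t$ from $P_{U\mid X,U'}(\cdot\mid X_t,U_{t-1})$, where the kernel is defined arbitrarily on pairs of probability zero.

*Stationarity.* If $U_{t-1}\sim P_{U'}$, then $(U_{t-1},X_t,U_t)\sim P_{U',X,U}$ by (1), and so $U_t\sim P_U=P_{U'}$. By induction, $(U_{t-1},X_t,U_t)\sim P_{U',X,U}$ for all $t\ge2$.

*Cost.* The average cost is at most $\frac{c_{\max}}n+\frac{n-1}n\mathbb E[c(X,U)]\le D$.

*Information.* The first term of (2) is zero. For $t\ge2$,

$$
I(X_{[t]};U_t\mid U_{[t-1]})\le I(X_{[t]},U_{[t-2]};U_t\mid U_{t-1})=I(X_t;U_t\mid U_{t-1})=I(X;U\mid U').
$$

The inequality follows from the chain rule. The first equality holds because $U_t$ depends on the history only through $(X_t,U_{t-1})$. Hence $F_n(D)\le I(X;U\mid U')$, and minimizing over triples proves the claim. ∎

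### D. Proof of Proposition 3

Select one of two stationary triples by an independent biased coin $W$. The resulting triple is stationary, and $X\perp W\mid U'$ because both components use the kernel $Q$. Its cost is the weighted average of the two costs. By (7), its objective is at most the weighted average of the two objectives. Thus $G$ is convex. It is continuous on $(D_{\min},\infty)$, where it is finite and convex, and on $(-\infty,D_{\min})$, where it is identically $+\infty$.

Now let $D_k\downarrow D_{\min}$, and choose a minimizer of (4) for each $D_k$. A subsequence converges to a stationary distribution of cost at most $D_{\min}$. The objective is continuous, so $G(D_{\min})\le\lim_kG(D_k)$. The reverse inequality holds because $G$ is nonincreasing. ∎

**Remark 1 (General alphabets).** Let $\mathcal X$ and $\mathcal U$ be standard Borel spaces, and let $c$ be measurable with $0\le c\le c_{\max}<\infty$. Replace minima by infima, and put $D_{\min}=\inf\{D:G(D)<\infty\}$. Then (5) and part (a) hold with the same proofs.

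Indeed, on such spaces regular conditional distributions exist. Conditional mutual information takes values in $[0,\infty]$, vanishes under conditional independence, and obeys the chain rule [9]. Section III-B, Section III-C, and the first paragraph of Section III-D use nothing further, and they never subtract information quantities. For bounded costs and $D\neq D_{\min}$, this gives the extension beyond finite alphabets suggested in the conclusion of [1].

## IV. An Example at the Minimum Cost

Let $\mathcal X=\mathcal U=\{0,1,2\}$ and $c(x,u)=\mathbf 1\{x\ne u\}$. Let $P_1$, $Q(\cdot\mid0)$, and $Q(\cdot\mid1)$ all be uniform on $\{0,1\}$, and let $Q(2\mid2)=1$.

The constant triple $(2,2,2)$ is stationary, with zero cost and zero information. Hence $D_{\min}=0$ and $G(D)=0$ for all $D\ge0$.

On the other hand, a policy has zero cost exactly when $U_t=X_t$ almost surely for every $t$. Such a policy never leaves $\{0,1\}$. Its states are independent fair bits, and each term of (2) equals $1$. Therefore $F_n(0)=1$ for all $n$, and

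$$
F(0)=1\ne0=G(0).
$$

By Theorem 1(a), $F(D)=0$ for every $D>0$, so $F$ is not right-continuous at $0$. Over a long enough horizon, any positive budget pays for one reset to the action $2$, while a zero budget never does.

## V. Conclusion

For a finite-alphabet STIC system, one reset converts a policy into a stationary triple, or a stationary triple into a policy. Neither conversion increases the information per stage, and each adds at most $c_{\max}/n$ to the average cost. With the convexity of $G$, this proves the single-letter formula of [1] for $D\ne D_{\min}$. At $D_{\min}$ the formula is equivalent to $F$ being defined and right-continuous.

Two extensions are not covered by this argument. With an unbounded cost, a reset may be arbitrarily expensive. If the next state also depends on the current state, a reset of the action no longer erases the system's memory.
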